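# Asymptotic Independence of Polynomials and the Maximum of Independent Random Variables: A Degree Threshold with Applications to High-Dimensional Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang and Feng proved that certain well-conditioned quadratic forms in $p$ independent sub-Gaussian variables are asymptotically independent of their maximum. This paper determines how far the degree can be raised for independent variables that obey a normal moderate deviation approximation. Every polynomial of degree at most $\frac12\log p-(\log p)^{2/3}$ is asymptotically independent of the maximum, whereas an explicit polynomial of degree at most $\frac12\log p+(\log p)^{2/3}$ asymptotically determines it. For standard normal variables and degree asymptotic to $c\log p$, $0<c<1/2$, we find the exact exponent of the worst-case dependence. The upper bounds come from a distribution-free inequality that reduces the problem to polynomials in one variable. It uses the recent proof of the asymptotic Gotsman–Linial conjecture. In independent component models with suitable moment conditions, the same threshold governs Fisher's combination of a polynomial statistic with the whitened max-type statistic.

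**MR Subject Classification** 60G70, 62F03, 62H15

## 1 Introduction

Two tests are easy to combine when their statistics are independent. Let $z=(z_1,\dots,z_p)^\top$ have independent coordinates and put $M=\max_i|z_i|$. Chen, Liang and Feng [4] showed that $z^\top Az$ and $M$ are asymptotically independent when the $z_i$ are standardized and sub-Gaussian with matching tails, and $A$ has bounded absolute row sums and eigenvalues bounded away from zero and infinity. In this paper we replace the quadratic form by an arbitrary polynomial and ask at which degree independence is lost.

Asymptotic independence of a sum and a maximum is classical; see Chow and Teugels [6] for independent variables and Hsing [10] for mixing sequences. Sums of squares of dependent normal variables are treated in [8]. Power sums and U-statistics of fixed order are treated in [19, 9, 20]. Shi [18] recently isolated the argument common to many such proofs: remove the extreme coordinates, then use anti-concentration of the statistic. For an arbitrary polynomial of degree comparable to $\log p$, anti-concentration is too weak for this purpose.

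Some information at logarithmic degree is available from other sources. Power sums with a growing exponent pass from normal to stable limits [1]. For normal variables, the indicator of $\{M\le u\}$ can be approximated to any fixed accuracy by a polynomial of degree $O(\log p)$ [14], so independence must fail at that order. Approximating it in $L^1$ requires degree at least of order $\log p/\log\log p$ [11]. A lower bound of the latter kind concerns the values of a polynomial $f$. It does not control the events $\{f\le x\}$, on which independence depends.

The question also arises in high-dimensional mean testing. Adaptive procedures [19, 9] combine a max-type statistic with statistics of several orders, and their calibration rests on asymptotic independence. We consider the whitened max-type statistic of [2, 4].

The contributions of this paper are as follows.

1. For arbitrary independent variables, we bound the dependence between $M$ and any polynomial by a one-dimensional quantity. For i.i.d. variables and fixed degree, this gives a necessary and sufficient condition.
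2. Under a normal moderate deviation condition, we construct a polynomial of degree $(\frac12+o(1))\log p$ that asymptotically determines $M$. Below $\frac12\log p-(\log p)^{2/3}$, all polynomials are asymptotically independent of $M$.
3. For standard normal variables, we prove upper and lower bounds with the same exponent for the dependence below the threshold.
4. We transfer the threshold to one-sample and two-sample mean tests in independent component models. The covariance matrix is any positive definite matrix, and the errors may have sub-Gaussian or polynomial tails.

Section 2 states the probabilistic results and Section 3 applies them to testing. Section 4 evaluates the limiting formulas. The proofs are in the Appendix.

## 2 Asymptotic Independence of Polynomials and the Maximum of Independent Random Variables

Throughout, $z_1,\dots,z_p$ are independent real random variables whose laws may depend on $p$, and $L=\log p$.

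**Definition 2.1.** For $k,d\ge1$, let $\mathcal P(k,d)$ be the class of real polynomials in $p$ variables in which each monomial involves at most $k$ distinct variables, each with exponent at most $d$. Put
$$\Delta(k,d;u)=\sup_{f\in\mathcal P(k,d)}\sup_{x\in\mathbb R}\big|P(f(z)\le x,\,M\le u)-P(f(z)\le x)P(M\le u)\big|$$
and $\Delta(k,d)=\sup_{u\ge0}\Delta(k,d;u)$.

The class $\mathcal P(d,d)$ contains all polynomials of total degree at most $d$. The class $\mathcal P(1,d)$ consists of the additive polynomials $\sum_iq_i(z_i)$. We always have $\Delta\le1/4$.

Define
$$h(u)=\sum_{i=1}^pP(|z_i|>u),\qquad \theta_d(u)=\max_i\sup_{\deg q\le d}\frac{P(|z_i|>u,\ |q(z_i)|\ge1)}{p^{-1}+E[q(z_i)^2\wedge1]},$$
where $q$ ranges over polynomials in one variable. Roughly, $\theta_d(u)$ is the largest share of its truncated second moment that such a polynomial can place beyond $u$.

**Theorem 2.2.** (i) *There is an absolute constant $C$ such that, for all independent $z_1,\dots,z_p$ and all $k,d,u$,*
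$$\Delta(k,d;u)\le Ck^4\sqrt{h(u)\,\theta_d(u)}.$$

(ii) *If the $z_i$ are i.i.d. and $K^{-1}\le h(u)\le K$, then*
$$\theta_d(u)\le C_K\{\Delta(1,d;u)^{1/2}+p^{-1}\},$$
*where $C_K$ depends only on $K$.*

No moments, no limit law for $f(z)$ and no conditions on the coefficients are required. Part (ii) is a lower bound, obtained from additive polynomials.

**Corollary 2.3.** *Let the $z_i$ be i.i.d., let $h(u_p)$ converge to a limit in $(0,\infty)$, and fix $k,d$. Then*
$$\Delta(k,d;u_p)\to0\iff\Delta(1,d;u_p)\to0\iff\theta_d(u_p)\to0.$$
*For a law not depending on $p$, these statements hold if $E|z_1|^{2d}<\infty$. They fail if $P(|z_1|>t)=t^{-a}$ for $t\ge1$, with $0<a<2d$.*

For growing degree we impose the following condition, in which $\Phi$ and $\phi$ are the standard normal distribution function and density.

**(G)** As $p\to\infty$,
$$\max_i\sup_{|t|\le\sqrt{2L}}\frac{|P(z_i\le t)-\Phi(t)|}{\phi(t)}=o(L^{-1/2}).$$

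This allows discrete and non-identical laws. Write
$$l_p(y)=(2L-\log L+y)^{1/2},\qquad F(y)=\exp(-\pi^{-1/2}e^{-y/2}).$$
Under (G), $P(M\le l_p(y))\to F(y)$.

The example is built from the orthonormal Hermite polynomials $H_j$ of $N(0,1)$ and the Chebyshev polynomials $\mathsf T_m$. Put $u_0=(2L-4\log L)^{1/2}$. Let $j$ and $m$ be the largest even integers not exceeding $u_0^2/4$ and $L^{2/3}$, respectively. Define
$$f_p^*(z)=\sum_{i=1}^pH_j(z_i)\,\mathsf T_m(z_i/u_0).\tag{2.1}$$
Its degree is at most $L/2+L^{2/3}$.

**Theorem 2.4.** *Assume* (G).

(i) *If $d\le L/2-L^{2/3}$ and $\log k=o(L^{1/2})$, then $\Delta(k,d)\to0$.*

(ii) *For every $y\in\mathbb R$ there are numbers $x_p(y)$ such that*
$$P\big(\{f_p^*(z)\le x_p(y)\}\,\triangle\,\{M\le l_p(y)\}\big)\to0.$$
*Consequently, $\Delta(1,d)\to1/4$ if $d\ge L/2+L^{2/3}$.*

Thus the worst-case dependence passes from zero to its largest possible value at degree $(\frac12+o(1))\log p$. The next result gives its size below the threshold. Put $\kappa(0)=1/2$ and
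$$\kappa(c)=\tfrac12\sqrt{1-2c}-c\,\operatorname{artanh}\sqrt{1-2c},\qquad0<c\le\tfrac12.$$

**Theorem 2.5.** *Let the $z_i$ be i.i.d. $N(0,1)$. If $d\ge2$, $d/L\to c\in[0,1/2)$ and $k=p^{o(1)}$, then*
$$\Delta(k,d)=p^{-\kappa(c)+o(1)}.$$

**Remark 2.6.** Since $k$ may be much larger than $\log p$, the threshold concerns the degree in each single variable. The constant $1/2$ has a classical explanation. The Gaussian $L^2$ mass of a polynomial of degree $d$ lies essentially in $[-2\sqrt d,2\sqrt d]$, and this interval reaches $\sqrt{2\log p}$ when $d=\frac12\log p$. The Chebyshev factor in (2.1) is the standard device for amplifying values just outside an interval.

**Remark 2.7.** We do not determine the behaviour inside the window $|d-L/2|<L^{2/3}$. Neither the width of this window nor the factor $k^4$ is claimed to be optimal.

## 3 High Dimensional Tests

### 3.1 One-sample problem

We observe $X_1,\dots,X_n\in\mathbb R^p$ and test $H_0:\mu=0$, with $n,p\to\infty$. Put $\Omega=\Sigma^{-1}$ and $M_{\Omega^{1/2}}=n\|\Omega^{1/2}\bar X\|_\infty^2$. We use the following conditions.

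- **(C1)** $X_l=\mu+\Sigma^{1/2}\varepsilon_l$, where $\Sigma$ is positive definite and the entries $\varepsilon_{li}$ are independent with mean $0$ and variance $1$.
- **(C2)** For fixed positive constants, either (a) $E\exp(\eta\varepsilon_{li}^2)\le K$ and $\log p=o(n^{1/3})$, or (b) $p\le c_1n^{\gamma_0}$ and $E|\varepsilon_{li}|^{2\gamma_0+2+\epsilon}\le K$.
- **(C3)** The max-type statistic $\hat M$ satisfies $\hat M=M_{\Omega^{1/2}}+o_P(1)$ under $H_0$.

Condition (C2) includes both tail conditions of [4]. Condition (C3) holds with $\hat M=M_{\Omega^{1/2}}$ if $\Sigma$ is known. Otherwise it is an assumption on the estimator of $\Omega^{1/2}$.

Let $f=f_{n,p}$ be a polynomial with non-random coefficients, and put $S(x)=P_{H_0}(f(\bar X)\ge x)$. Define
$$p_{\rm POL}=S(f(\bar X)),\qquad p_{\rm MAX}=1-F(\hat M-2L+\log L),$$
$$T_{\rm FC}=-2\log p_{\rm POL}-2\log p_{\rm MAX}.$$

**Theorem 3.1.** *Assume* (C1)–(C3) *and $H_0$.*

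(i) *If $f$ has total degree at most $L/2-L^{2/3}$, then for every $y$,*
$$\sup_x\big|P(f(\bar X)\le x,\ \hat M-2L+\log L\le y)-P(f(\bar X)\le x)F(y)\big|\to0.$$

(ii) *If $f(\bar X)=f_p^*(\sqrt n\,\Omega^{1/2}\bar X)$, then $p_{\rm POL}-p_{\rm MAX}\to0$ in probability.*

Part (i) covers all quadratic forms in $\bar X$ with non-random coefficients. It also covers all power sums $\sum_i\bar X_i^{\,r}$ of order below the threshold, whether or not they are asymptotically normal.

**Corollary 3.2.** *In case* (i), *if the largest atom of the null law of $f(\bar X)$ tends to zero, then $T_{\rm FC}\Rightarrow\chi_4^2$. In case* (ii), *$T_{\rm FC}\Rightarrow2\chi_2^2$.*

### 3.2 Two-sample problem

Now take two independent samples of sizes $n_1,n_2$, each satisfying (C1) with a common $\Sigma$, and test $H_0:\mu_1=\mu_2$.

**Theorem 3.3.** *Theorem 3.1 and Corollary 3.2 remain valid with $n=\min(n_1,n_2)$ in* (C2), *with $\bar X$ replaced by $\bar X_1-\bar X_2$, and with the scaling factor $n$ in the statistics replaced by $n_1n_2/(n_1+n_2)$.*

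## 4 Numerical Illustration

The following values come from the limiting formulas. No simulation was performed.

| $c$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| $\kappa(c)$ | 0.500 | 0.303 | 0.181 | 0.093 | 0.031 |

In case (ii) of Corollary 3.2, the test using the upper $\alpha$-quantile $c_\alpha$ of $\chi_4^2$ has limiting size $e^{-c_\alpha/4}$. At nominal levels $0.05$, $0.01$ and $0.001$, this equals $0.093$, $0.036$ and $0.0099$.

## 5 Appendix

We first restate the results that we use. The first is the asymptotic Gotsman–Linial bound, proved in a 2026 preprint that is accompanied by a Lean formalization. Here $x^{\oplus i}$ is $x$ with coordinate $i$ flipped, and $\operatorname{sgn}0=1$.

**Theorem A** (OpenAI [17, Theorem 1.1]). *If $g$ is a polynomial of degree at most $k$ and $x$ is uniform on $\{-1,1\}^m$, then*
$$\sum_{i=1}^mP\big(\operatorname{sgn}g(x)\ne\operatorname{sgn}g(x^{\oplus i})\big)\le8k\sqrt m.$$

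**Theorem B** (Chen, Fang and Shao [5, Proposition 4.5]). *Let $Y_l$ be finitely many independent centered variables with all exponential moments finite and $\sum_lEY_l^2=1$. For $t\ge0$ put $\gamma(t)=\sum_lE|Y_l|^3e^{t|Y_l|}$. Then, with an absolute implied constant,*
$$\frac{P(\sum_lY_l\ge t)}{1-\Phi(t)}=1+O(1)(1+t^3)\gamma(t)e^{4t^3\gamma(t)}.$$

We also use Bonami's inequality [15, Chapter 9]. It says that $g=\sum_U\hat g(U)x^U$ on the uniform cube, where $x^U=\prod_{i\in U}x_i$, satisfies
$$\|g\|_4^2\le\sum_U3^{|U|}\hat g(U)^2.\tag{5.1}$$
Finally, Mehler's formula gives, for $\tau>0$,
$$\sum_{j\ge0}e^{-2\tau j}H_j(t)^2=(1-e^{-4\tau})^{-1/2}\exp\{(1-\tanh\tau)t^2/2\}.\tag{5.2}$$
The letter $C$ denotes constants that may change from line to line.

### 5.1 A bound on relative increments

A function has *order at most $k$* if it is a finite sum of measurable functions of at most $k$ coordinates each. On the cube this means degree at most $k$.

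Write $S\sim\delta$ if $S$ contains each index independently with probability $\delta$, independently of the variables. Let $z'$ be an independent copy of $z$. Let $z^S$ be $z$ with the coordinates in $S$ taken from $z'$, and put $z^i=z^{\{i\}}$.

**Proposition 5.1.** *Suppose that $f$ has order at most $k$ and $f(z)\ne0$ almost surely. Put*
$$s_i(z)=E\Big[\Big(\frac{f(z^i)}{f(z)}-1\Big)^2\wedge1\ \Big|\ z\Big],\qquad W(z)=\sum_is_i(z).$$
*Then $P(W\ge T)\le Ck^4T^{-1/2}$ for all $T>0$, with $C$ absolute.*

For Gaussian derivatives, related estimates are due to Kane [12], O'Donnell, Servedio and Tan [16], and Kelley and Meka [13]. We take from them the idea that a polynomial is nearly constant, in relative terms, after a random restriction.

On the cube, $2W$ dominates the number of sensitive coordinates of $\operatorname{sgn}f$. For that number, Chang et al. [3] proved the tail bound $CT^{-1/2}(\log T)^{K_k}$. Since we need $k$ of order $\log p$, polynomial dependence on $k$ is essential here.

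The proof uses three lemmas. The first is the random bucketing argument of Peres, in the form used in [7].

**Lemma 5.2.** *If $f$ has order at most $k$ and $S\sim\delta$, then*
$$P\big(1\{f(z)>0\}\ne1\{f(z^S)>0\}\big)\le12k\sqrt\delta.$$

*Proof.* Let $m=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Independently place each index in one of $m$ blocks, with probability $\delta$ for each block, or else in none. For $x\in\{-1,1\}^m$, replace $z$ by $z'$ on the blocks with $x_j=-1$. The resulting value of $-f$ has degree at most $k$ in $x$.

Flipping a uniformly chosen coordinate of a uniform $x$ produces a pair distributed as $(z,z^S)$. Theorem A therefore bounds the probability by $8k/\sqrt m$. ∎

In the next two lemmas, $x$ is uniform on a cube and $E_S$ averages over the coordinates in $S$.

**Lemma 5.3.** *Let $B>0$ be a finite sum of squares of polynomials of degree at most $k$. Let $A$ have degree at most $2k$, with $0\le A\le B$. If $S\sim t$ and $t\le1/2$, then*
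$$E\Big|\frac AB-\frac{E_SA}{E_SB}\Big|\le Ck^{5/4}t^{1/4}.$$

*Proof.* Put $\eta=1/(2k)$ and $S_0=S$. Obtain $S_{j+1}$ from $S_j$ by deleting each element independently with probability $\eta$, and let $D_j=S_j\setminus S_{j+1}$. Then $S_j\sim t_j=t(1-\eta)^j$, and almost surely $S_j$ is eventually empty.

Put $B_j=E_{S_j}B$, $r_j=E_{S_j}A/B_j$ and $\omega_j=B_{j+1}/B_j$. We have
$$r_j=E_{D_j}[\omega_jr_{j+1}],\qquad E_{D_j}\omega_j=1.$$
Since $0\le r_{j+1}\le1$, Cauchy–Schwarz gives
$$E|r_j-r_{j+1}|\le(E\omega_j^2)^{1/2}\big(E|r_{j+1}(x^{D_j})-r_{j+1}(x)|\big)^{1/2}.\tag{5.3}$$

To bound the first factor, condition on $S_j$ and the coordinates outside it. Write $B=\sum_ag_a^2$ and expand each $g_a$ in the remaining coordinates. Then
$$\nu(U)=\sum_a\hat g_a(U)^2/B_j$$
is a probability law on subsets of $S_j$ of size at most $k$, and it does not depend on $D_j$. By Parseval's identity,
$$B_{j+1}=\sum_a\sum_{V\subset S_{j+1}}\Big(\sum_{U\subset D_j}\hat g_a(U\cup V)x^U\Big)^2.$$
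Minkowski's inequality and (5.1) give
$$(E_{D_j}\omega_j^2)^{1/2}\le\sum_U\nu(U)3^{|U\cap D_j|}.$$
Square, apply Jensen's inequality, and average over the choice of $D_j$. This yields $E\omega_j^2\le(1+8\eta)^k\le e^4$.

For the second factor, condition on $S_{j+1}$. Each index outside it belongs to $D_j$ independently, with probability $\eta t_j/(1-t_{j+1})\le t_j/k$. Each set $\{r_{j+1}>s\}$ is the positivity set of a polynomial of degree at most $2k$. Integrating Lemma 5.2 over $s\in[0,1]$ gives
$$E|r_{j+1}(x^{D_j})-r_{j+1}(x)|\le24\sqrt{kt_j}.$$

Hence (5.3) is at most $C(kt_j)^{1/4}$. Summing the geometric series over $j$ proves the lemma. ∎

**Lemma 5.4.** *There is an absolute $c_0\in(0,1/2)$ with the following property. If $f$ has degree at most $k$, has no zeros on the cube, and $I\sim\delta_0=c_0k^{-6}$, then*
$$P\Big(\sum_{i\in I}\{f(x^{\oplus i})-f(x)\}^2>f(x)^2\Big)\le\frac18.$$

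*Proof.* Take $f$ multilinear and put $\Gamma=\sum_{i\in I}(\partial_if)^2$. The event in question is $\{4\Gamma>f^2\}$. Let
$$A=E_I\Gamma,\qquad B=E_I(\Gamma+f^2),\qquad r=A/B.$$
For $\epsilon\le1/2$ take $\delta_0=\epsilon^5k^{-6}$ and $t=\epsilon^4k^{-5}$. Choose $S\sim t$ within $I^c$ and put $J=I\cup S$.

Condition on $J$ and the coordinates outside it, and let $g$ be the restricted polynomial. Each element of $J$ belongs to $I$ with conditional probability at most $\delta_0/t$. Therefore
$$\frac{E_SA}{E_SB}\le\frac{\sum_U|U\cap I|\,\hat g(U)^2}{\sum_U\hat g(U)^2}$$
has expectation at most $k\delta_0/t=\epsilon$. Lemma 5.3, applied conditionally on $I$, now gives $Er\le C\epsilon$.

Next condition on $I$ and the coordinates outside it, and put $\mu=E_If$. Parseval's identity gives $E_I(f-\mu)^2\le A$, so $\mu^2\ge B-2A$. If $r\le1/4$, then $\mu^2\ge B/2$.

The event $4\Gamma>f^2$ implies $|f-\mu|>|\mu|/2$ or $16\Gamma>\mu^2$. When $r\le1/4$, its conditional probability is thus at most $20A/\mu^2\le40r$. The bound $40r$ is trivial when $r>1/4$. Take expectations and choose $\epsilon$ small. ∎

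*Proof of Proposition 5.1.* For $I\sim\delta$ define
$$\varphi_\delta(z)=P\Big(\sum_{i\in I}\{f(z^i)-f(z)\}^2>f(z)^2\ \Big|\ z\Big).$$
Given $z$, the variable $Y=\sum_{i\in I}[(f(z^i)/f(z)-1)^2\wedge1]$ is a sum of independent $[0,1]$-valued terms with total mean $\delta W$. The event defining $\varphi_\delta$ lies between $\{Y>1\}$ and $\{Y\ge1\}$. Markov's and Chebyshev's inequalities give
$$\varphi_\delta\le\delta W,\qquad\text{and}\qquad\varphi_\delta\ge\tfrac34\ \text{ whenever }\delta W\ge6.\tag{5.4}$$

*Step 1: a constant-probability bound.* Generate $(z,z')$ by drawing two independent copies and swapping their $i$th coordinates according to a uniform sign $x_i$. Given the two copies, $f(z)$ has degree at most $k$ in $x$ and almost surely has no zeros. Lemma 5.4 gives $E\varphi_{\delta_0}\le1/8$. Put $T_0=6/\delta_0$, so that $T_0\ge12$. By (5.4),
$$P(W\ge T_0)\le\tfrac14.\tag{5.5}$$
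This holds for every function satisfying the hypotheses of the proposition.

*Step 2: the tail.* We may assume $T\ge24T_0$. Put $\psi=(\varphi_{6/T}-\frac12)_+$. By (5.4), $W\ge T$ implies $\psi\ge1/4$, and $\psi>0$ implies $W>T/12$.

Let $J\sim\rho=24T_0/T$ and $W_J=\sum_{i\in J}s_i$. Obtain $\tilde z$ from $z$ by resampling the coordinates in $J$ afresh. Applying (5.5) to $f$ with the coordinates outside $J$ fixed gives
$$P(W_J(\tilde z)\ge T_0\mid z,J)\le\tfrac14.$$

On the other hand, $\tilde z$ is independent of $J$. Given $\tilde z$ with $\psi(\tilde z)>0$, the variable $W_J(\tilde z)$ has mean at least $2T_0$ and variance at most its mean. It is therefore smaller than $T_0$ with probability at most $2/T_0\le1/4$. Consequently,
$$E[\psi(z)\wedge\psi(\tilde z)]\le E[\psi(z);W_J(\tilde z)\ge T_0]+E[\psi(\tilde z);W_J(\tilde z)<T_0]\le\tfrac12E\psi.$$
Since $z$ and $\tilde z$ have the same law, this implies $E\psi\le E|\psi(z)-\psi(\tilde z)|$.

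Finally, $\varphi_{6/T}$ is an average, over $(I,z')$, of indicators of positivity sets of functions of order at most $2k$. Lemma 5.2 gives $E|\psi(z)-\psi(\tilde z)|\le24k\sqrt\rho$. Hence
$$P(W\ge T)\le4E\psi\le96k\sqrt{24T_0/T}\le Ck^4T^{-1/2}.\qquad∎$$

### 5.2 Proof of Theorem 2.2

Put $\Pi_i=\prod_{l<i}1\{|z_l|\le u\}$ and $w_i=\prod_{l>i}P(|z_l|\le u)$. Telescoping gives
$$1\{M\le u\}-P(M\le u)=-\sum_iw_i\Pi_i\big(1\{|z_i|>u\}-P(|z_i|>u)\big).$$
Exchanging $z_i$ and $z_i'$ then shows that, for bounded measurable $G$,
$$-\operatorname{Cov}\big(G(z),1\{M\le u\}\big)=\sum_iw_iE\big[\{G(z^i)-G(z)\}\,\Pi_i\,1\{|z_i'|>u\}\big].\tag{5.6}$$
Write $h=h(u)$ and $\theta=\theta_d(u)$.

(i) By right-continuity it suffices to consider $x$ that is not an atom of $f(z)$. Subtracting $x$ from $f$, we may assume $x=0$. Take $G=1\{f\le0\}$.

Given $z$, the quantity $f(z^i)/f(z)-1$ is a polynomial of degree at most $d$ in $z_i'$. Its modulus is at least $1$ whenever $G(z^i)\ne G(z)$. By the definition of $\theta$,
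$$\sum_iP\big(G(z^i)\ne G(z),\,|z_i'|>u\mid z\big)\le\min\{h,\ \theta(1+W)\}.$$
By (5.6) and Proposition 5.1, the modulus of the covariance is at most
$$\sqrt{h\theta}+\int_0^hP(\theta W>t)\,dt\le Ck^4\sqrt{h\theta}.$$

(ii) Note that $\theta\le1$. Put $\lambda=h/p$ and $m=\lfloor\theta p/(300K)\rfloor$. If $m=0$, then $\theta<300K/p$ and we are done. Otherwise $\lambda\le m\lambda\le1/300$.

Choose $q$ attaining at least half of the supremum defining $\theta$, and put $v=E[q(z_1)^2\wedge1]$. After changing the sign of $q$ if necessary,
$$b:=P\big(q(z_1)\ge1\ \big|\ |z_1|>u\big)\ge\frac{\theta(1+pv)}{4K}.$$
It follows that $17mv\le b/4$.

Let $a$ be the mean of $q(z_1)$ clipped to $[-1,1]$. Then $|a|\le\sqrt v\le1/2$. A union bound and Chebyshev's inequality give, for $j\le m$,
$$P\Big(\Big|\sum_{i\le j}q(z_i)-ja\Big|\ge\tfrac14\Big)\le jv+16jv\le\frac b4.$$

Take $f=\sum_{i\le m}q(z_i)$ and $G=1\{f>ma+\frac14\}$, so that $EG\le b/4$. For $i\le m$, with probability at least $1/2$ we have both $\Pi_i=1$ and $f-q(z_i)>(m-1)a-\frac14$. On that event, $q(z_i')\ge1$ forces $G(z^i)=1$.

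Each of the first $m$ expectations in (5.6) is therefore at least $\lambda(b/2-b/4)$, and the others vanish. Since $w_i\ge(1-\lambda)^p\ge4^{-K}$,
$$\Delta(1,d;u)\ge4^{-K}m\lambda b/4\ge c_K\theta^2$$
for some $c_K>0$. ∎

### 5.3 Proof of Corollary 2.3

The next lemma bounds $\theta_d$ through a majorant of the Christoffel–Darboux kernel.

**Lemma 5.5.** *Let $\|\cdot\|$ be a norm on polynomials of degree at most $d$. Suppose that a function $\mathcal K$ and a number $R>0$ satisfy, for all such $q$ and all $t,i$,*
$$q(t)^2\le\|q\|^2\mathcal K(t),\qquad E[q(z_i)^2;\mathcal K(z_i)\le R]\ge\|q\|^2/2.$$
*Then $\theta_d(u)\le2\max_iE[\mathcal K(z_i)\vee R;|z_i|>u]$.*

*Proof.* On $\{\mathcal K\le R\}$ we have $q^2\wedge1\ge q^2/(1\vee\|q\|^2R)$. Hence
$$E[q(z_i)^2\wedge1]\ge\tfrac12(\|q\|^2\wedge R^{-1}).$$
Also $1\{|q|\ge1\}\le(\|q\|^2\wedge R^{-1})(\mathcal K\vee R)$ everywhere. The claim follows. ∎

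The equivalences in Corollary 2.3 follow from Theorem 2.2.

Suppose the law is fixed and $E|z_1|^{2d}<\infty$. Its support is infinite, because $P(|z_1|>u_p)$ is eventually positive and tends to zero. Take the $L^2$ norm of this law, and let $\mathcal K$ be the sum of the squares of its orthonormal polynomials up to degree $d$. Then $\mathcal K(z_1)$ is integrable. Choose $R$ with $E[\mathcal K;\mathcal K>R]\le1/2$. Lemma 5.5 gives $\theta_d(u_p)\to0$.

For the Pareto law, take $q(t)=(t/u_p)^d$. Then $|q|\ge1$ beyond $u_p$ and
$$E[q(z_1)^2\wedge1]\le\frac{2d}{2d-a}u_p^{-a}=O(p^{-1}).$$
So $\theta_d(u_p)$ stays bounded away from zero. ∎

### 5.4 Proof of Theorems 2.4 and 2.5

Let $\xi\sim N(0,1)$, $\|q\|^2=Eq(\xi)^2$ and $u_1=\sqrt{2L}$. Condition (G) and Mills' ratio give, uniformly in $i$,
$$P(|z_i|>u_0)\asymp L^{3/2}/p,\qquad h(u_1)=O(L^{-1/2}).\tag{5.7}$$

**Lemma 5.6.** *Under* (G), *uniformly in $i$ and in $q$ of degree at most $L$,*
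$$E[q(z_i)^2;|z_i|\le u_0]=E[q(\xi)^2;|\xi|\le u_0]+o(\|q\|^2).$$

*Proof.* Integration by parts and (G) bound the difference by
$$o(L^{-1/2})\Big\{\sup_tq(t)^2\phi(t)+\|q\|\,\|q'\|\Big\}.$$
The identities $H_j'=\sqrt jH_{j-1}$ and $tH_j=\sqrt{j+1}H_{j+1}+\sqrt jH_{j-1}$ give $\|q'\|\le\sqrt L\|q\|$ and $\|tq\|\le2\sqrt{L+1}\|q\|$. Hence
$$\sup q^2\phi\le\int|(q^2\phi)'|\le2\|q\|\|q'\|+\|q\|\|tq\|\le C\sqrt L\|q\|^2.\qquad∎$$

**Lemma 5.7.** *If $1\le j\le u^2/4$ and $t\ge u>0$, then*
$$H_j(t)\ge\frac1{eu}\exp\Big[\frac{u^2}4\big\{1-2\kappa(2j/u^2)\big\}\Big].$$
*Moreover, $H_j$ is increasing on $[u,\infty)$.*

*Proof.* The ratios $r_i=\sqrt iH_i(t)/H_{i-1}(t)$ satisfy $r_1=t$ and $r_{i+1}=t-i/r_i$. The numbers $\rho_i=(u+\sqrt{u^2-4i})/2$ decrease in $i$ and satisfy $\rho_i=u-i/\rho_i$. By induction, $r_i\ge\rho_i$ for $i\le j$. Thus $H_0,\dots,H_j$ are positive on $[u,\infty)$, and $H_j'>0$ there.

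Put $N=u^2/4$ and $\chi(s)=\operatorname{artanh}\sqrt{1-s}$. This function is decreasing, and $\log(\rho_i/\sqrt i)=\chi(i/N)$. Therefore
$$\log H_j(t)\ge\sum_{i\le j}\chi(i/N)\ge N\int_{1/N}^{j/N}\chi(s)\,ds.$$
Now
$$\int_0^v\chi(s)\,ds=v\chi(v)+1-\sqrt{1-v}=1-2\kappa(v/2),$$
and in particular $N\int_0^{1/N}\chi\le\log u+1$. ∎

**Upper bounds.** Let $d\le L$ and $\tau\ge1/L$, and put $\zeta=\exp(2\tau d-L\tanh\tau)$. Suppose that $\zeta$ tends to zero faster than every power of $1/L$.

Let $\mathcal K$ be $e^{2\tau d}$ times the right side of (5.2). By Cauchy–Schwarz, $q^2\le\|q\|^2\mathcal K$ whenever $\deg q\le d$. Direct integration and (5.7) give
$$E[\mathcal K(\xi);|\xi|>u_0]\le L^C\zeta,\qquad\mathcal K(u_1)P(|z_i|>u_0)\le L^C\zeta.\tag{5.8}$$
By the first inequality and Lemma 5.6, the hypotheses of Lemma 5.5 hold for large $p$ with $R=\mathcal K(u_0)$.

For normal variables we obtain $\theta_d(u_0)\le2L^C\zeta$. Both $h$ and $\theta_d$ are nonincreasing in $u$, so Theorem 2.2(i) controls all $u\ge u_0$. For $u<u_0$,
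$$\Delta(k,d;u)\le P(M\le u_0)\le e^{-h(u_0)}\le1/p.$$
Altogether,
$$\Delta(k,d)\le k^4L^C\sqrt\zeta+1/p.\tag{5.9}$$

Under (G) alone, first clip each $z_i$ to $[-u_1,u_1]$. This changes the vector with probability $O(L^{-1/2})$ and leaves the laws unchanged on $[-u_0,u_0]$. The second inequality in (5.8) bounds $\theta_d(u_0)$ for the clipped variables. Thus (5.9) holds with an additional term $O(L^{-1/2})$.

For Theorem 2.4(i), take $\tau=L^{-1/6}$. Since $\tanh\tau\ge\tau-\tau^3/3$, we have $\log\zeta\le-\frac53L^{1/2}$, and the assertion follows.

For the upper bound in Theorem 2.5, note that
$$\kappa(c)=\sup_{\tau>0}\big(\tfrac12\tanh\tau-c\tau\big)\in(0,\tfrac12].$$
Apply (5.9) with a fixed $\tau$ that nearly attains this supremum.

**Proof of Theorem 2.4(ii).** Let $q(t)=H_j(t)\mathsf T_m(t/u_0)$ as in (2.1), and put $Q(y)=q(l_p(y))$. The polynomial $q$ is even, satisfies $|q|\le|H_j|$ on $[-u_0,u_0]$, and is positive and increasing on $[u_0,\infty)$.

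Since $j>u_0^2/4-2$ and $\kappa(c)\le\frac12(1-2c)^{3/2}$, Lemma 5.7 gives $Q(y)\ge\sqrt p\,L^{-2}$ for each fixed $y$ and large $p$.

Next, $\mathsf T_m(l_p(y)/u_0)=\cosh(ma(y))$, where
$$a(y)=\operatorname{arsinh}\frac{\sqrt{3\log L+y}}{u_0},\qquad a'(y)=\frac1{2l_p(y)\sqrt{3\log L+y}}.$$
For fixed $y$ and $\eta>0$, and large $p$, it follows that
$$\frac{Q(y+\eta)}{Q(y)}\ge\frac12\exp\Big\{\frac{\eta L^{1/6}}{6\sqrt{\log L}}\Big\}.\tag{5.10}$$
This exceeds every power of $L$. Applying it between $y-1$ and $y$ also shows that $Q(y)/\sqrt p\to\infty$.

Put $\mu_p=\sum_iE[q(z_i);|z_i|\le u_0]$ and write
$$f_p^*(z)=\mu_p+V+\sum_{i:|z_i|>u_0}q(z_i).$$
Then $EV=0$, and Lemma 5.6 applied to $H_j$ gives $EV^2\le2p$. Together with (5.7), this shows that with probability tending to one, $|V|\le Q(y)/2$ and the last sum has at most $L^2$ terms.

Set $x_p(y)=\mu_p+Q(y)$. On that event and for large $p$, (5.10) gives
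$$M\le l_p(y-\eta)\ \Longrightarrow\ f_p^*(z)\le\mu_p+\tfrac12Q(y)+L^2Q(y-\eta)<x_p(y),$$
$$M>l_p(y+\eta)\ \Longrightarrow\ f_p^*(z)\ge\mu_p-\tfrac12Q(y)+Q(y+\eta)>x_p(y).$$
The probability of the symmetric difference therefore has upper limit at most $F(y+\eta)-F(y-\eta)$. Let $\eta\to0$. Choosing $y$ with $F(y)=1/2$ gives $\Delta(1,d)\to1/4$. ∎

**Lower bound in Theorem 2.5.** Choose $u$ with $h(u)=1$, so that $u^2\sim2L$. Let $j\ge2$ be the largest even integer not exceeding $d$. By Lemma 5.7, $H_j(t)\ge\sigma\sqrt p$ for $|t|\ge u$, where $\sigma=p^{-\kappa(c)+o(1)}\le1$.

Take $f=p^{-1/2}\sum_iH_j(z_i)$ and $G=\arctan f$, and put $R_i=f-p^{-1/2}H_j(z_i)$. By Taylor's formula, the mean of $G(z)$ over $z_i$ is at most $\arctan R_i+1/p$. On $\{|z_i'|>u\}$,
$$G(z^i)\ge\arctan R_i+\frac\sigma{26}1\{|R_i|\le4\}.$$
Moreover $w_i\ge1/e$, $P(\Pi_i=1)\ge1/e$ and $P(|R_i|>4)\le1/16$. So the right side of (5.6) is at least $\sigma/C-1/p$.

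Since
$$\arctan f=\frac\pi2-\int\frac{1\{f\le x\}}{1+x^2}\,dx,$$
the left side is at most $\pi\Delta(1,d;u)$. As $\kappa(c)\le1/2$, we conclude that $\Delta(k,d)\ge p^{-\kappa(c)+o(1)}$. ∎

### 5.5 Proof of Theorems 3.1 and 3.3 and Corollary 3.2

Under $H_0$, the whitened and scaled mean, or mean difference, has independent coordinates
$$z_i=\sum_la_l\varepsilon_{li},\qquad\sum_la_l^2=1,\qquad|a_l|\le n^{-1/2}.$$
A polynomial in the mean is a polynomial of the same total degree in $z$. We show that $z$ coincides, with probability tending to one, with a vector satisfying (G).

If $L^{3/2}\gamma(3\sqrt L)\to0$, Theorem B applied to both signs gives
$$\Big|P\Big(\sum_lY_l\le t\Big)-\Phi(t)\Big|\le CL\,\gamma(3\sqrt L)\,\phi(t),\qquad|t|\le2\sqrt L.\tag{5.11}$$
Under (C2)(a), the summands $a_l\varepsilon_{li}$ have $\gamma(3\sqrt L)=O(n^{-1/2})$, uniformly in $i$. Thus (G) holds.

Under (C2)(b), put $r=2\gamma_0+2+\epsilon$ and $\beta=\epsilon/(4r)$. For $s=0,1,2$,
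$$\sum_lE\big[|a_l\varepsilon_{li}|^s;\ |a_l\varepsilon_{li}|>n^{-\beta}\big]\le Kn^{\beta r-(r-2)/2}=Kn^{-\gamma_0-\epsilon/4}.$$
Replace by zero every summand of modulus greater than $n^{-\beta}$. This changes $z$ with probability $O(n^{-\epsilon/4})$. The new coordinates are independent, with means $O(n^{-\gamma_0})$ and variances $1+O(n^{-\gamma_0})$.

After standardization their summands are bounded by $3n^{-\beta}$. Since $L=O(\log n)$, we get $\gamma(3\sqrt L)=O(n^{-\beta})$. Undoing the standardization shifts the argument in (5.11) by $O(n^{-\gamma_0}\sqrt L)$, so (G) holds for the new coordinates.

Part (i) of Theorem 3.1 now follows from Theorem 2.4(i) with $k=d$, condition (C3) and the continuity of $F$.

For part (ii), fix $y<y'$. By Theorem 2.4(ii), outside an event of vanishing probability, $l_p(y)<M\le l_p(y')$ implies $x_p(y)<f_p^*(z)\le x_p(y')$. It then implies
$$1-F(y')-o(1)\le p_{\rm POL}\le1-F(y)+o(1).$$
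Use this on a finite grid whose $F$-values are arbitrarily fine, and apply (C3). This gives $p_{\rm POL}-p_{\rm MAX}\to0$ in probability.

Finally, $p_{\rm MAX}$ is asymptotically uniform. In case (i), the atom condition makes $p_{\rm POL}$ asymptotically uniform as well. Each event $\{p_{\rm POL}\le s\}$ is a half-line event in $f(\bar X)$, so the two p-values are asymptotically independent and $T_{\rm FC}\Rightarrow\chi_4^2$. In case (ii) they converge to the same uniform variable $U$, and $T_{\rm FC}\Rightarrow-4\log U\sim2\chi_2^2$. The argument applies to both sampling schemes. ∎
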